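# Randomized Recursive Rank Matching Approximates $W_2$ within a Constant Factor from Any Positive Hölder Density on a Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive partitioning matches two point clouds in $O(n\log n)$ time, but its cost is hard to compare with the optimal cost on a given input. We study Recursive Rank Matching with uniformly random cutting directions and random quantiles in $[1/3,2/3]$. Let $d\ge2$, and let $\rho$ have a Hölder density, bounded away from zero, on a convex body $\Omega\subset\mathbb R^d$. We prove that, for every probability measure $\nu$ on $\Omega$, the resulting coupling of $\rho$ and $\nu$ has expected quadratic cost at most $C\,W_2^2(\rho,\nu)$, where $C$ depends only on $\rho$. It follows that the random bijection between any two $n$-point clouds $\mu,\nu$ in $\Omega$ has root-mean-square cost $O(W_2(\mu,\nu)+W_2(\mu,\rho))$. The last-mile loss is therefore confined to discrepancies below the resolution of the cloud. For grids the additive term has the right order. The deterministic median rule satisfies no constant-factor bound, even at the uniform density on the square.

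## 1 Introduction

A fast way to couple two measures is to cut both by parallel hyperplanes at the same quantile and to recurse on the two sides. This construction underlies no-collision transport maps [19, 20], the recursive form of the Hilbert curve projection distance [17], BSP-OT [11] and Recursive Rank Matching (RRM) [22]. Its cost is always at least the Wasserstein cost, and in many experiments it is not much larger. Nurbekyan, Iannantuono and Oberman [20] asked for a characterization of the distortion and approximation error of such maps.

Zhang, Wang and Zhang [22] isolate two obstacles. The first is statistical. The partition depends on the sample, and their rate, which is at best $n^{-1/(2d)}$, concerns a version anchored to the population partition. The second is the *last-mile problem*. When two clouds are very close, early cuts separate natural partners, and the surrogate stops following the Wasserstein distance. It has been unclear how far this failure extends. An error made at one cut moves every later cut, so a constant factor could be lost at each of the $\log n$ levels.

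We show that such losses do not accumulate when the cuts are random. Let $\mathcal R$ denote the root-mean-square cost of the randomized construction of Section 3. Suppose that $d\ge2$ and that $\rho$ has a positive Hölder density on a convex body $\Omega$. Then

$$W_2(\rho,\nu)\le\mathcal R(\rho,\nu)\le C\,W_2(\rho,\nu)\qquad\text{for every probability measure }\nu\text{ on }\Omega .$$

The measure $\nu$ may be atomic, singular or adversarially chosen. The expectation is over the cuts alone, and the cuts use no knowledge of $\rho$.

This inequality addresses both obstacles. The fully empirical surrogate converges to $\rho$ at exactly the Wasserstein rate, under any sampling scheme. Moreover, two clouds $\mu,\nu$ in $\Omega$ are matched within a constant factor of the optimum as soon as $W_2(\mu,\nu)\ge W_2(\mu,\rho)$.

Section 2 reviews related work. Section 3 defines the surrogate and states the main theorem. Section 4 treats the last mile, and Section 5 discusses limitations. All proofs are in the Appendix.

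**Notation.** For a convex body $K$, we write $|K|$ for its volume and $c(K)$ for its centroid. The ball of center $x$ and radius $r$ is $B(x,r)$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the data of Assumption 3.3 and on fixed exponents, but never on $\nu$ or $n$. An *$n$-point cloud* is the uniform measure on $n$ points, with repetitions allowed.

## 2 Related work

### 2.1 Recursive partitions and fast solvers

The near-optimality of recursive partition maps reported in [11, 20] is experimental. Genest and Coeurjolly [12] note that these methods come without a quality certificate. They identify a noisy copy of a cloud as the worst case for BSP-OT, and they add a dual solver to obtain guarantees. We know of no earlier multiplicative guarantee for the partition itself that holds for arbitrary targets.

For $W_1$, random quadtrees give logarithmic factors [4], and near-linear approximation schemes are known [10]. For $W_2$, there are near-linear algorithms with additive error [2]. More elaborate solvers give multiplicative guarantees, for example in time $\tilde O(n^{5/4})$ in the plane [16].

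### 2.2 Random matching and stability

Dyadic mass balancing for independent uniform points goes back to Ajtai, Komlós and Tusnády [1]. That analysis relies on the randomness of the points, which is not available here. The closest analogue of our theorem is the stability bound of Manole, Balakrishnan, Niles-Weed and Wasserman [18]. It shows that optimal maps depend in a Lipschitz way on the target at a smooth, strongly convex potential.

### 2.3 Sources of the methods

Trees with random directions were studied by Dasgupta and Freund [7], and the aspect ratio of their cells by Dhesi and Kar [8]. Cutting two bodies in equal proportions is the Hadwiger–Ohmann proof of the Brunn–Minkowski inequality [15]. We combine it with the stability theorem of Figalli, Maggi and Pratelli [9].

Lemma B.1 is a local form of the $L^\infty$ estimate of [6]. Linearizing a transport problem up to superlinear errors follows Goldman and Otto [13]. Our cell discrepancies resemble Tolsa's $\alpha$-numbers [21], and averaging over rotations is a classical device in discrepancy theory [5].

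## 3 Proposed method

### 3.1 The randomized RRM distance

Fix a convex body $\Omega\subset\mathbb R^d$. Nodes $v$ are finite binary words, and $|v|$ is the depth of $v$.

**Definition 3.1 (Random tree).** Each node carries a direction $\theta_v$ and a fraction $u_v$. Its mass is given by $m_\emptyset=1$, $m_{v0}=u_vm_v$ and $m_{v1}=(1-u_v)m_v$. The marks are drawn from the root downwards with fresh randomness. The direction $\theta_v$ is uniform on the sphere and independent of $u_v$.

- In the *continuous model*, $u_v$ is uniform on $[1/3,2/3]$.
- In the *$n$-point model*, put $N_v=nm_v$. If $N_v\ge2$, then $u_vN_v$ is uniform among the integers in $[N_v/3,2N_v/3]$. Otherwise $u_v$ is uniform on $[1/3,2/3]$.

The collection of all marks is denoted by $\omega$.

Given a probability measure $\nu$ on $\Omega$, set $\nu_\emptyset=\nu$ and $Q_\emptyset=\Omega$. Let $\tau_v$ be the lower $u_v$-quantile of $x\cdot\theta_v$ under $\nu_v/m_v$. The hyperplane $H_v=\{x\cdot\theta_v=\tau_v\}$ cuts $Q_v$ into closed cells $Q_{v0}$ (below) and $Q_{v1}$ (above). It also splits $\nu_v$ into measures $\nu_{v0},\nu_{v1}$ of masses $m_{v0},m_{v1}$. Any mass on $H_v$ is shared in a fixed proportion to achieve this.

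Give the space of infinite words the probability measure $\mathsf m$ under which the cylinder of $v$ has mass $m_v$. Along a word, the barycenters of the $\nu_v$ form a bounded martingale. Call its limit $T_\nu$, and define

$$\mathrm{RRM}_\omega(\mu,\nu)=\|T_\mu-T_\nu\|_{L^2(\mathsf m)},\qquad \mathcal R(\mu,\nu)=\big(\mathbb E\,\mathrm{RRM}_\omega(\mu,\nu)^2\big)^{1/2}.$$

**Lemma 3.2.** For each $\nu$, almost surely $(T_\nu)_\#\mathsf m=\nu$. Hence $\mathcal R$ is a metric and $W_2\le\mathcal R$.

For two $n$-point clouds in the $n$-point model, $\mathrm{RRM}_\omega^2$ is the mean squared length of the bijection computed below. With linear-time selection, the running time is $O(dn\log n)$.

> **Algorithm 1.** Input: two lists $X,Y$ of $N$ points.
> 1. If $N=1$, match the two points and stop.
> 2. Draw a uniform direction $\theta$ and a uniform integer $j\in[N/3,2N/3]$.
> 3. Recurse on the $j$ lowest points of $X$ and of $Y$ in direction $\theta$, and on the remaining points.

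### 3.2 The approximation theorem and statistical convergence

**Assumption 3.3.** The dimension is $d\ge2$. The probability measure $\rho$ has a density $f$ on $\Omega$ with $0<f_-\le f\le f_+$ and $|f(x)-f(y)|\le C_f|x-y|^\beta$, for some $\beta\in(0,1]$.

**Theorem 3.4 (Constant-factor approximation).** Under Assumption 3.3, there is a constant $C=C(d,\Omega,f_-,f_+,C_f,\beta)$ such that

$$W_2(\rho,\nu)\le\mathcal R(\rho,\nu)\le C\,W_2(\rho,\nu).$$

This holds for every probability measure $\nu$ on $\Omega$ in the continuous model, and for every $n$-point cloud $\nu$ in $\Omega$ in the $n$-point model.

The proof has three parts.

1. The cells of $\nu$ have aspect ratios with bounded moments, down to the local scale of the optimal displacement (Appendix C).
2. The discrepancies between $\nu$ and $\rho$ on these cells, summed in square over all scales, are bounded by $W_2^2(\rho,\nu)$ (Appendix D).
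3. The Brunn–Minkowski deficit between corresponding cells of $\rho$ and $\nu$ grows only through these discrepancies and the variation of $f$. This prevents earlier errors from being amplified (Appendix E).

**Corollary 3.5 (Fully empirical convergence).** Let $\rho,\rho'$ satisfy Assumption 3.3. Let $\mu_n,\nu_n$ be any random probability measures on $\Omega$, independent of $\omega$. In the continuous model,

$$\mathbb E\,\mathcal R(\mu_n,\rho)^2\asymp\mathbb E\,W_2^2(\mu_n,\rho),\qquad 
|\mathcal R(\mu_n,\nu_n)-\mathcal R(\rho,\rho')|\lesssim W_2(\mu_n,\rho)+W_2(\nu_n,\rho').$$

The same holds in the $n$-point model if $\mu_n,\nu_n$ are $n$-point clouds.

For independent uniform points in a cube, $\mathbb E\,W_2^2(\mu_n,\rho)$ has order $n^{-1}\log n$ when $d=2$ and $n^{-2/d}$ when $d\ge3$ [1, 3, 14]. The corollary applies equally to dependent samples and deterministic designs.

## 4 The last-mile phenomenon

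### 4.1 The length of the last mile

**Corollary 4.1.** Under Assumption 3.3, for all probability measures $\mu,\nu$ on $\Omega$ in the continuous model,

$$W_2(\mu,\nu)\le\mathcal R(\mu,\nu)\le C\big(W_2(\mu,\nu)+W_2(\mu,\rho)\big).$$

The same holds for Algorithm 1 on any two $n$-point clouds in $\Omega$.

Only one of the two clouds needs to be close to a regular density. The upper bound persists under any refinement that never increases the cost, such as merging with other plans [11].

For a grid in the cube, the additive term has order $n^{-1/d}$. This order cannot be improved.

**Proposition 4.2.** Let $d\ge2$ and $n=M^d\ge2$, and let $\mu$ consist of the cell centers of the regular $M\times\dots\times M$ partition of $[0,1]^d$. For each $s\in(0,1/4]$ there is an $n$-point cloud $\nu$ in the cube such that, for Algorithm 1,

$$W_2(\mu,\nu)\le s\,n^{-1/d},\qquad\mathcal R(\mu,\nu)\gtrsim\sqrt s\,n^{-1/d}.$$

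Taking $s$ to be a small constant shows that a bound $\mathcal R(\mu,\cdot)\le CW_2(\mu,\cdot)+a_n$ forces $a_n\gtrsim n^{-1/d}$.

### 4.2 Semi-discrete transport and the role of randomness

There is no last mile in the semi-discrete problem.

**Corollary 4.3.** Fix $d\ge2$ and let $\rho$ be uniform on $[0,1]^d$. For every $n$-point cloud $\nu$ in the cube, one can compute in $O(n\log n)$ time a random transport map from $\rho$ to $\nu$ with expected cost at most $C_dW_2^2(\rho,\nu)$.

The deterministic rule of [22], which cuts at medians along the coordinate axes in cyclic order, does not satisfy Theorem 3.4.

**Proposition 4.4.** Let $\rho$ be uniform on $[0,1]^2$. For $0<a<1/2$ there is a measure $\nu_a$ on the square, with density at most $2$, such that $W_2^2(\rho,\nu_a)\le2a^3$ and the deterministic distance satisfies $\mathrm{RRM}(\rho,\nu_a)\ge a/2$.

## 5 Conclusion

One random recursive partition approximates $W_2$ within a constant factor, in mean square, when one measure has a positive Hölder density on a convex body and the other lies in that body. For two clouds, the only further loss is the distance from one of them to such a density.

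*Limitations and Future Work:* The constant is not explicit and depends on the dimension. The proof does not cover vanishing densities, nonconvex or unbounded supports, or exponents other than $2$. It uses both the random directions and the random quantiles. We do not know whether random directions with exact medians suffice.

## Appendix

In Appendices B–E, we fix $\nu$ as in Theorem 3.4 and assume $W:=W_2(\rho,\nu)>0$, the case $W=0$ being trivial. The symbols $Q_v,H_v,\tau_v$ refer to $\nu$, and $P_v$ denotes the cells of $\rho$. Let $\mathcal F_v$ be generated by the marks of the strict ancestors of $v$.

### A. The random tree

**Proof of Lemma 3.2.** Let $\xi=y\cdot\theta_v$ with $y\sim\nu_v/m_v$, and let $F^{-1}$ be the quantile function of $\xi$. The function $u\mapsto\int_u^1(F^{-1}-\mathbb E\xi)$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12\mathbb E|\xi-\mathbb E\xi|$. Its value at $u_v$ is therefore at least $\operatorname{Var}(\xi)/(6\operatorname{diam}\Omega)$.

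This value is $1-u_v$ times the $\theta_v$-component of the barycenter increment from $v$ to $v1$. Averaging over $\theta_v$, the mean squared increment at $v$ is $\gtrsim\operatorname{Var}(\nu_v/m_v)^2$. Since the martingale is bounded, $\sum_{|v|=k}m_v\operatorname{Var}(\nu_v/m_v)\to0$ almost surely. The law of the depth-$k$ barycenter thus tends to $\nu$.

Consequently $(T_\mu,T_\nu)$ is a coupling, which gives $W_2\le\mathcal R$. The triangle inequality is that of $L^2$. ∎

We will use the following *pivot property*:

> **(P)** Given $\mathcal F_v$, the law of $(\theta_v,\tau_v)$ is at most $4$ times the law of $(\theta,y\cdot\theta)$, where $\theta$ is uniform and $y\sim\nu_v/m_v$ is independent of $\theta$.

When $u_v$ is continuous, this holds because its density is $3$. Otherwise $\nu_v$ almost surely consists of $N_v$ points of mass $1/n$, and the rank of the cut is uniform among at least $N_v/4$ values.

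### B. Local displacement and regular cells

Let $S$ be the optimal map from $\rho$ to $\nu$. A *pair* is a point $(x,y)$ in the support of the optimal plan, and its length is $|x-y|$. Let $D^*(E)$ be the supremum of the lengths of pairs with an endpoint in $E$.

Put $D=|S-\mathrm{id}|$ on $\Omega$ and $D=0$ elsewhere. Let $h$ be the Hardy–Littlewood maximal function of $D$. Then $h>0$, $D\le h$ almost everywhere, and $\|h\|_{L^2(\mathbb R^d)}\lesssim W$.

**Lemma B.1.** If $R\ge h(z)$, then $D^*(B(z,R))\lesssim R\,(h(z)/R)^{1/(d+1)}$. In particular, $\nu(B(z,r))\lesssim(r+h(z))^d$ for all $r>0$.

*Proof.* Let $(x,y)$ be a pair of length $\lambda$ with an endpoint in $B(z,R)$. For almost every $x'\in\Omega$ within $\lambda/4$ of $(x+y)/2$, monotonicity of the plan gives

$$(S(x')-x')\cdot(x'-x)\ge(y-x')\cdot(x'-x)\ge3\lambda^2/16 .$$

Hence $D(x')\ge\lambda/4$. By convexity of $\Omega$, these points have volume $\gtrsim\lambda^d$. Therefore $\lambda^{d+1}\lesssim(R+\lambda)^dh(z)$, which gives the first claim. The second follows because $f$ is bounded. ∎

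Write $s_v=m_v^{1/d}$. At each step this scale is multiplied by a factor in $[3^{-1/d},(2/3)^{1/d}]$.

**Lemma B.2.** For all $x$ and $v$, $\ \mathbb E\big[(\operatorname{dist}(x,H_v)+h(x))^{-1/2}\mid\mathcal F_v\big]\lesssim s_v^{-1/2}$.

*Proof.* Use (P) and the fact that $|\theta\cdot e|^{-1/2}$ is integrable on the sphere for a unit vector $e$. The left side is then $\lesssim m_v^{-1}\int(|y-x|+h(x))^{-1/2}d\nu_v(y)$. This is $\lesssim s_v^{-1/2}$ if $h(x)\ge s_v$, and the part outside $B(x,s_v)$ is always at most $s_v^{-1/2}$. In the remaining case, sum the bound of Lemma B.1 over dyadic radii between $h(x)$ and $s_v$. ∎

We use the following elementary facts about a convex body $K$ with diameter $\ell$ and inradius $w$:

- its minimal width is comparable to $w$;
- $|K|\gtrsim\ell w^{d-1}$ and $\operatorname{Per}(K)\le d|K|/w$;
- a convex subset with a fixed fraction of the volume has comparable width in every direction.

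Let $\ell_v,w_v$ be the diameter and inradius of $Q_v$, and let $A_v=\ell_v/w_v$. Fix a small constant $\varepsilon_0$. A node is **regular** if $D^*(Q_v)\le\varepsilon_0w_v$ holds for it and for all its ancestors. A node is **visible** if it is the root or a child of a regular node. Both properties are $\mathcal F_v$-measurable.

Let $v$ be regular and let $v'$ be $v$ or one of its children. We have $\nu|_{\operatorname{int}Q_{v'}}\le\nu_{v'}\le\nu|_{Q_{v'}}$. So $|m_{v'}-\rho(Q_{v'})|$ is at most the $\rho$-mass within distance $D^*(Q_v)$ of $\partial Q_{v'}$, which is $O(\varepsilon_0|Q_v|)$. For small $\varepsilon_0$, every visible node therefore satisfies

$$|Q_v|\asymp|P_v|\asymp m_v,\qquad w_v\lesssim s_v\lesssim\ell_v\lesssim A_vs_v,\qquad A_v\lesssim(s_v/w_v)^d. \tag{1}$$

In addition, the widths of a visible cell are comparable to those of its parent.

### C. The shape of the cells

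**Lemma C.1.** Let $v_0$ be visible, and let $v_0,v_1,\dots$ be a descending path whose steps are chosen using the marks revealed so far. For every $q\ge1$,

$$\mathbb E\big[A_{v_k}^q\mathbf 1\{v_k\text{ visible}\}\mid\mathcal F_{v_0}\big]\le C_q(k+1)^{C_q}A_{v_0}^q .$$

*Proof.* Suppose that $v_k$ is visible, and index all quantities by their position on the path. Let $\eta_i$ be the width of $Q_i$ in direction $\theta_i$, divided by $\ell_i$. We first show that

$$A_k\le CA_0\,\eta^{-(d+1)}\qquad\text{if }\eta_i\ge\eta\text{ for all }i<k. \tag{2}$$

The origin is a convex combination of the normals at $d+1$ or fewer contact points of an inball of $Q_k$. This gives affine functions $g_j$ with unit gradients, and weights $c_j\ge0$ of sum $1$, such that $\sum_jc_jg_j\equiv w_k$. Each $g_j$ is nonnegative on $Q_k$, and it either defines one of the cuts or supports $Q_0$. List the cuts first, from latest to earliest.

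Suppose that $g_j$ defines cut $i$. On $Q_{i+1}$ we have $g_l\ge0$ for $l\ge j$, and $g_l\ge-\ell_i$ for $l<j$. Also $\max_{Q_{i+1}}g_j\gtrsim\eta\ell_i$. Hence

$$c_j\lesssim\eta^{-1}\Big(A_k^{-1}+\sum_{l<j}c_l\Big).$$

The cuts therefore have total weight $c'\lesssim\eta^{-(d+1)}/A_k$. If $g_j$ supports $Q_0$, the same argument on $Q_0$ gives $c_j\le A_0(A_k^{-1}+c')$. Summing the weights proves (2).

Now let $\eta_{(1)}\le\eta_{(2)}\le\cdots$ be the ordered values of the $\eta_i$, padded with ones. A single step multiplies $A$ by at most a constant. Removing the $l-1$ worst steps leaves at most $l$ runs, to each of which (2) applies. Thus $(A_k/A_0)^{1/l}\le C\eta_{(l)}^{-(d+1)}$. Multiplying over $l\le L$ gives

$$(A_k/A_0)^{(1+1/2+\dots+1/L)/(2d+2)}\le C_L\prod_{l\le L}\eta_{(l)}^{-1/2}.$$

We have $\eta_i\ge|\theta_i\cdot e_i|$, where $e_i$ is the direction of a diameter of $Q_i$. This direction is known before $\theta_i$ is drawn. Summing over sets of at most $L$ steps, the right side has expectation at most $C_L(k+1)^L$. Since the harmonic series diverges, the exponent on the left exceeds $q$ for large $L$. ∎

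For $x\in\Omega$, the *path of $x$* follows at each step the first child whose cell contains $x$. For dyadic $R$, let $\mathcal V(x,R)$ be the set of visible nodes on this path with $R/2<\ell_v\le R$.

Call a family of nonnegative random variables $\Xi(x,R)$ **tame** if, for every $q\ge1$,

$$\mathbb E\,\Xi(x,R)^q\le C_q\big(1+\log_+(h(x)/R)\big)^{C_q}.$$

Finite sums and products of tame families are tame.

**Lemma C.2.** The family $\mathcal A(x,R)=\sum_{v\in\mathcal V(x,R)}A_v$ is tame.

*Proof.* Index by depth along the path of $x$, and write $h=h(x)$. Let $r_k$ be the distance from $x$ to the nearest of the first $k$ hyperplanes, with $r_0=\infty$. Put $V_k=(s_k/(r_k+h))^{1/2}$. Lemma B.2 gives

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(2/3)^{1/(2d)}V_k+C .$$

Hence there are constants $V_*\ge1$ and $\gamma<1$ such that, on $\{V_j\le V_*\}$,

$$\mathbb P(V_{j+1},\dots,V_{j+i}>V_*\mid\mathcal F_j)\le\gamma^i. \tag{3}$$

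Put $s_*=2V_*^2h$. If $V_j\le V_*$ and $s_j\ge s_*$, then $r_j\gtrsim s_j$. Since $Q_j\supset\Omega\cap B(x,r_j)$, it follows from (1) that $A_j\lesssim1$ when node $j$ is visible.

We claim that, for every $s>0$,

$$\mathbb E\sum_{k\text{ visible}}\mathbf 1\{s\le s_k<3s\}A_k^q\le C_q\big(1+\log_+(h/s)\big)^{C_q}. \tag{4}$$

Suppose first that $s\ge s_*$. For each $k$ in the sum, let $j\le k$ be the last index with $V_j\le V_*$. It exists because $V_0=0$, and $i=k-j\ge\log_3(s_j/3s)$. By (3), Lemma C.1 and Cauchy–Schwarz, the terms with a given $j$ have conditional expectation at most

$$C_q\sum_{i\ge\log_3(s_j/3s)}(i+1)^{C_q}\gamma^{i/2}\lesssim(s/s_j)^c$$

for some $c>0$. Summing over those $j$ with $s_j\ge s$ gives a constant.

If $s<s_*$, stop at the first $j$ with $s_j<3s_*$. Either $j=0$ or $s_j\ge s_*$, so $A_j\mathbf 1\{j\text{ visible}\}$ has bounded moments by the previous case. Apply Lemma C.1 to the next $O(1+\log(s_*/s))$ steps. This proves (4).

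A node of $\mathcal V(x,R)$ satisfies $R/A_v\lesssim s_v\lesssim R$. In particular $|\mathcal V(x,R)|\lesssim\max A_v$, and so

$$\mathcal A(x,R)^q\lesssim\sum_{v\in\mathcal V(x,R)}A_v^{2q}\lesssim\sum_{v\in\mathcal V(x,R)}(s_v/R)A_v^{2q+1}.$$

Sum (4) over dyadic $s\lesssim R$ to conclude. ∎

For visible $v$, let $L_v^2$ be the supremum of $\sum\ell_{v'}^2$ over descending chains of visible nodes starting at $v$. Let $\zeta_k$ be the maximum of $L_v\ell_v^\beta/w_v$ over visible nodes of depth $k$, with $\zeta_k=0$ if there are none.

**Lemma C.3.**

(a) $L_\emptyset$ has bounded moments, and the family $\sum_{v\in\mathcal V(x,R)}L_v/\ell_v$ is tame.

(b) Almost surely, $\sum_k\max_{|v|=k,\ v\text{ visible}}L_v^2<\infty$.

(c) For fixed $\varepsilon_1>0$, let $k_0$ be the first $k$ with $\sum_{j\ge k}\zeta_j^2\le\varepsilon_1$. For every $b>1$, $\mathbb E\,b^{k_0}$ is bounded independently of $\nu$ and $n$.

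*Proof.* A visible descendant $v'$ at relative depth $i$ has $\ell_{v'}\lesssim A_{v'}s_v(2/3)^{i/d}$. Apply Lemma C.1 to each of the $2^i$ descendants. For large $q$,

$$\mathbb E[L_v^q\mid\mathcal F_v]^{1/q}\lesssim A_vs_v\sum_i2^{i/q}(i+1)^{C_q}(2/3)^{i/d}\lesssim A_vs_v .$$

With Lemma C.2 this gives (a). The same union bound from the root gives (b). It also gives $\mathbb E\zeta_k^q\le C_q\gamma_1^{kq}$ for all large $q$, where $\gamma_1=(2/3)^{\beta/(2d)}$. Hence $\mathbb P(k_0>k)\le C_q\gamma_1^{kq}$ for all large $q$, which proves (c). ∎

### D. A square-function bound for the cell discrepancies

Put $\Phi=\nu-\rho$ and $\Phi_v=\nu_v-\rho|_{Q_v}$. For regular $v$, define

$$\alpha_v=\frac1{m_v}\Big(|\Phi_v(\mathbb R^d)|+\frac1{\ell_v}\Big|\int(y-c(Q_v))\,d\Phi_v(y)\Big|\Big).$$

The right side is $O(1)$ for every visible node. For visible nodes that are not regular, set $\alpha_v=1$.

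**Proposition D.1.** Let $\Xi_v\ge0$ be random weights such that $\sum_{v\in\mathcal V(x,R)}\Xi_v$ is tame. Then

$$\mathbb E\sum_{v\text{ visible}}\Xi_v\,m_v\ell_v^2\alpha_v^2\lesssim W^2 .$$

No independence between the weights and the tree is assumed.

*Proof.* By (1), it suffices to bound

$$\int_\Omega\sum_RR^2\,\mathbb E\sum_{v\in\mathcal V(x,R)}\Xi_v\alpha_v^2\;dx. \tag{5}$$

The scales $R\le h(x)$ contribute $O(h(x)^2)$ to the integrand. For $R>h(x)$, put

$$t=h(x)/R,\qquad\delta=t^{1/(d+1)}.$$

If $v\in\mathcal V(x,R)$ is not regular, Lemma B.1 gives $A_v\delta\gtrsim1$, so $\alpha_v^2\lesssim A_v^{3(d+1)}t^3$. These nodes also contribute $O(h(x)^2)$ after summing over $R$. Since $\|h\|_2\lesssim W$, it remains to treat regular nodes with $R>h(x)$.

**Step 1: normalization.** Fix $x$ and $R$. Move $x$ to the origin, and divide lengths by $R$ and masses by $R^d$. Write $B_r=B(0,r)$ and $\mathcal V=\mathcal V(x,R)$. Lemma B.1 gives $D^*(B_r)\lesssim r\delta$ for $r\ge1$. Moreover, $h\lesssim\delta$ on every fixed ball. Indeed, averages of $D$ over radii below $1$ are $O(\delta)$, and those over larger radii are $O(t)$.

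Let $\Pi_v$ be the intersection of the half-spaces defining $Q_v$, so that $Q_v=\Omega\cap\Pi_v$. There is a function $\vartheta_v$ between $\mathbf 1_{\operatorname{int}\Pi_v}$ and $\mathbf 1_{\Pi_v}$ with $\Phi_v=\vartheta_v\Phi$. Fix a smooth cutoff $\chi$ that equals $1$ on $B_1$ and is supported in $B_2$.

Let $\varphi$ be one of $\chi,\chi y_1,\dots,\chi y_d$, and put $U_v=\varphi\vartheta_v$. For regular $v\in\mathcal V$ we have $\alpha_v\lesssim A_v^d\sum_\varphi|\Phi(U_v)|$, where $\Phi(U)=\int U\,d\Phi$. The variable $\Xi=\sum_{v\in\mathcal V}\Xi_vA_v^{2d}$ has bounded moments. So we must estimate $\Phi(U_v)$ in the seminorm

$$\|Y_v\|_*=\Big(\mathbb E\big[\Xi\max_{v\in\mathcal V}|Y_v|^2\big]\Big)^{1/2}.$$

**Step 2: summing over faces.** Call a node $j$ on the path of $x$ *eligible* if it is regular and $\ell_j>1/2$. Let $J$ be the set of eligible nodes whose hyperplanes meet $B_4$. For $v\in\mathcal V$, these hyperplanes cover $\partial\Pi_v\cap B_4$.

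Let $G$ be a deterministic function of hyperplanes. Suppose that $0\le G\le G_\infty$, and that $\mathbb E[G(H_j)\mid\mathcal F_j]\le G_1A_j^d$ for eligible $j$. We claim that, for each fixed $\varepsilon\in(0,1)$,

$$\Big\|\sum_{j\in J}\sqrt{G(H_j)}\Big\|_*^2\lesssim G_\infty^\varepsilon G_1^{1-\varepsilon}. \tag{6}$$

For dyadic $R'\ge1$, let $J'$ be the part of $J$ with $R'/2<\ell_j\le R'$. Let $\mathcal A'$ be the variable of Lemma C.2 at this scale, which has bounded moments. Lemma B.2 and the bound $s_j\gtrsim R'/A_j$ give $\mathbb P(J'\ne\emptyset)\lesssim R'^{-1/2}$.

The variable $X=\max_{j\in J'}A_j^{-d}G(H_j)$ satisfies $X\le G_\infty$ and $\mathbb EX\lesssim G_1$. Furthermore,

$$\Big(\sum_{j\in J'}\sqrt{G(H_j)}\Big)^2\le\mathcal A'^{\,d+2}\,\mathbf 1\{J'\neq\emptyset\}\,X .$$

By Hölder's inequality, the expectation of $\Xi$ times this quantity is $\lesssim R'^{-\varepsilon/4}G_\infty^\varepsilon G_1^{1-\varepsilon}$. Summing square roots over $R'$ proves (6).

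**Step 3: one frequency.** Let $\kappa$ be a smooth radial probability density supported in $B_{1/2}$. Write $\kappa_N=N^d\kappa(N\cdot)$ and $\bar\kappa_N=\kappa_N*\kappa_N$. We claim that, for every deterministic finite signed measure $\Psi$ and every dyadic $N\ge2$,

$$\big\|\Psi\big(U_v*(\bar\kappa_N-\bar\kappa_{N/2})\big)\big\|_*^2\lesssim N^{2\varepsilon}(N^{-1}+\delta)^{1-\varepsilon}E_N,\qquad E_N=N^{-2}\|\Psi*(\kappa_N+\kappa_{N/2})\|_{L^2(B_3)}^2 . \tag{7}$$

Write $\kappa_1-\kappa_{1/2}=\operatorname{div}\mathbf K$, with $\mathbf K$ smooth, odd and supported in $B_1$. Define

$$g=N^{d-1}\mathbf K(N\cdot)*\big(\mathbf 1_{B_3}\,\Psi*(\kappa_N+\kappa_{N/2})\big).$$

The quantity to be estimated is $\int_{\Pi_v}\varphi\operatorname{div}g$. Integrate by parts.

A fixed smooth compactly supported function, multiplied by the indicator of any convex set, has bounded supremum and bounded variation. Its $H^{(1-\varepsilon)/2}$ norm is therefore bounded. This applies both in $\mathbb R^d$ and in a hyperplane. Since $\widehat{\mathbf K}$ vanishes at $0$ and decays rapidly, the squared volume term is

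$$\lesssim\|g\|^2_{H^{-(1-\varepsilon)/2}}\lesssim N^{-(1-\varepsilon)}E_N .$$

The boundary term is $\lesssim\sum_{j\in J}\sqrt{G(H_j)}$, where $G(H)=\|g|_H\|_{H^{-(1-\varepsilon)/2}(H)}^2$.

Parametrize hyperplanes by $(\theta,\tau)$, and partition the $\tau$-axis into intervals $I$ of length $1/N$. Let $\xi_\perp$ be the projection of $\xi$ onto $\theta^\perp$. The one-dimensional Sobolev inequality and Plancherel's theorem give

$$\sum_I\sup_{\tau\in I}G(\theta,\tau)\lesssim N\int|\hat g(\xi)|^2\,\frac{1+|\xi|^2/N^2}{(1+|\xi_\perp|)^{1-\varepsilon}}\,d\xi .$$

The right side is always $O(NE_N)$. Because $d\ge2$, the average of $|\xi_\perp|^{-(1-\varepsilon)}$ over $\theta$ is $O(|\xi|^{-(1-\varepsilon)})$. So the right side has average $O(N^\varepsilon E_N)$.

For eligible $j$, the mass of $\nu_j$ in a slab of width $1/N$ comes from a slab of width $O(N^{-1}+\ell_j\delta)$ inside $B_{C\ell_j}$. Also $m_j\gtrsim(\ell_j/A_j)^d$. By (P),

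$$\mathbb P(\tau_j\in I\mid\mathcal F_j,\theta_j)\lesssim A_j^d(N^{-1}+\delta).$$

Thus (6) applies with $G_\infty\lesssim NE_N$ and $G_1\lesssim(N^{-1}+\delta)N^\varepsilon E_N$. This proves (7).

**Step 4: low frequencies.** Let $N_0$ be the largest dyadic integer with $N_0\le1/\delta$. Telescope $\bar\kappa_{N_0}$, bound the $\bar\kappa_1$ term by Cauchy–Schwarz, and use (7) with $\varepsilon=1/6$. This gives

$$\|\Phi(U_v*\bar\kappa_{N_0})\|_*^2\lesssim\sum_{N\le N_0}N^{-1/4}N^{-2}\|\Phi*\kappa_N\|_{L^2(B_3)}^2. \tag{8}$$

**Step 5: high frequencies.** We now estimate $\Phi(U_v-U_v*\bar\kappa_{N_0})$. The test function is supported in $B_3$, so only pairs with source in a fixed ball $B_*$ contribute.

For dyadic $\lambda>t^2$, let $\rho^\lambda$ be the restriction of $\rho$ to $B_*\cap\{\lambda/2<h\le\lambda\}$. Let $\rho^0$ be its restriction to the rest of $B_*$, on which $h\le t^2$. Put $\Phi^\lambda=S_\#\rho^\lambda-\rho^\lambda$, and define $\Phi^0$ in the same way.

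Only $O(\log(2/\delta))$ values of $\lambda$ occur, all with $\lambda\lesssim\delta$. Let $M_\lambda\lesssim1$ be the mass of $\rho^\lambda$, and put $e_\lambda=\lambda^2M_\lambda$. Then $\sum_\lambda e_\lambda\lesssim\int_{B_*}h^2$.

*The shortest pairs.* The points of $B_*$ within $t^2$ of the boundary of a convex set have volume $O(t^2)$. Hence $|\Phi^0(U)|\lesssim t^2$ for every translate $U$ of $U_v$. By averaging, $\Phi^0$ contributes $O(t^2)$.

*Intermediate frequencies.* Fix $\lambda>t^2$ and put $c_0=1/(4d)$. Let $N_\lambda$ be the least dyadic integer not smaller than $\max(N_0,\delta^{-c_0}/\lambda)$. Then $N_\lambda\lambda\lesssim\delta^{-c_0}$ and $N_\lambda\lesssim\delta^{-(2d+3)}$. We have

$$\|\Phi^\lambda*\kappa_N\|_2^2\lesssim N^2(1+N\lambda)^de_\lambda .$$

For $N\lambda\le1$, this follows from $|\Phi^\lambda*\kappa_N(z)|\lesssim N^{d+1}\lambda\,\rho^\lambda(B(z,2/N))$. For $N\lambda>1$, each of $\rho^\lambda*\kappa_N$ and $(S_\#\rho^\lambda)*\kappa_N$ has integral $M_\lambda$ and supremum $O((N\lambda)^d)$.

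Apply (7) with $\varepsilon$ small in terms of $d$. Each of the $O(\log(2/\delta))$ frequencies $N_0<N\le N_\lambda$ contributes a term of squared seminorm $O(\delta^{1/4}e_\lambda)$.

*The remainder.* The function $U_v-U_v*\bar\kappa_{N_\lambda}$ is $O(1)$ within $1/N_\lambda$ of $\partial\Pi_v$, and $O(1/N_\lambda)$ elsewhere. Its integral against $\Phi^\lambda$ is therefore

$$\lesssim M_\lambda/N_\lambda+\sum_{j\in J}Y(H_j),$$

where $Y(H)$ is the mass of $\rho^\lambda+S_\#\rho^\lambda$ within $1/N_\lambda$ of $H$. Since $1/N_\lambda\le\lambda\delta^{c_0}$, the square of the first term is $O(\delta^{2c_0}e_\lambda)$, and $Y\lesssim\min(\lambda,M_\lambda)$. In particular, $Y^2\lesssim t^{-2}e_\lambda$.

Almost every point $y$ charged by $\rho^\lambda+S_\#\rho^\lambda$ lies within $\lambda$ of a point where $h\le\lambda$. By Lemma B.1, $\nu(B(y,r))\lesssim r^d$ for $r\ge\lambda$. For eligible $j$, property (P) gives

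$$\begin{aligned}
\mathbb P\big(\operatorname{dist}(y,H_j)\le1/N_\lambda\mid\mathcal F_j\big)&\lesssim\frac1{m_j}\int\min\Big(1,\frac1{N_\lambda|y-y'|}\Big)\,d\nu_j(y')\\
&\lesssim(1+m_j^{-1})(\lambda^d+N_\lambda^{-1})\lesssim A_j^d\lambda\delta^{c_0}.
\end{aligned}$$

Here we split the integral at $|y-y'|=\lambda$ and $|y-y'|=1$, and used $\lambda^{d-1}\lesssim\delta$. It follows that $\mathbb E[Y(H_j)^2\mid\mathcal F_j]\lesssim A_j^d\delta^{c_0}e_\lambda$. Apply (6) with $G=Y^2$ and $\varepsilon$ small. The remainder has squared seminorm $O(\delta^{c_0/2}e_\lambda)$.

Summing all these terms and absorbing the logarithms, we obtain, for some $c=c(d)>0$,

$$\|\Phi(U_v-U_v*\bar\kappa_{N_0})\|_*^2\lesssim t^4+t^c\int_{B_*}h^2. \tag{9}$$

**Step 6: summing over locations and scales.** Return to the original units. The term $t^4$ contributes $O(h(x)^2)$ to the integrand of (5). The other term of (9) contributes

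$$(h(x)/R)^c\,R^{-d}\int_{B(x,CR)}h^2,$$

and $h\le CR$ on this ball. Use $h(x)^ch(z)^2\le h(x)^{2+c}+h(z)^{2+c}$, integrate in $x$, and sum over $R$. The total is

$$\lesssim\int\sum_{R\ge h/C}h^{2+c}R^{-c}\lesssim W^2 .$$

In (8), put $r=R/N$. Since $N\le1/\delta$, the ball $B(x,3R)$ lies in $G_r=\{z:D^*(B(z,r))\le Cr\}$. After integrating in $x$ and summing the factors $N^{-1/4}$, the contribution of (8) to (5) is

$$\lesssim\sum_{r\text{ dyadic}}r^2\int_{G_r}|\Phi*\kappa_{1/r}|^2 .$$

Let $\mathbf v=f\,(S-\mathrm{id})\mathbf 1_\Omega$. For $z\in G_r$, Taylor's formula gives

$$\Phi*\kappa_{1/r}(z)=-\operatorname{div}(\kappa_{1/r}*\mathbf v)(z)+O\Big(r^{-d-2}\int_{B(z,C'r)}D^2\,\mathbf 1\{D\le Cr\}\Big).$$

The first term contributes $O(\|\mathbf v\|_2^2)$ by Plancherel's theorem, because $\sum_r|r\xi|^2|\hat\kappa(r\xi)|^2\lesssim1$. The second contributes $\lesssim\int D^4\sum_{r\ge D/C}r^{-2}\lesssim\int D^2$. Both are $O(W^2)$. ∎

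### E. Proof of Theorem 3.4

The lower bound is Lemma 3.2. For the upper bound we compare the two trees for fixed $\omega$, and take expectations only at the end.

We use the following result of Figalli, Maggi and Pratelli [9]. For convex bodies $P,Q$, put $\lambda=(|P|/|Q|)^{1/d}$. Then

$$\inf_z\frac{|P\triangle(z+\lambda Q)|^2}{|P|^2}\le C_d\max(\lambda,\lambda^{-1})\Big(\frac{|P+Q|^{1/d}}{|P|^{1/d}+|Q|^{1/d}}-1\Big). \tag{10}$$

We also use an elementary inequality for finite measures $\mu,\mu'$ and nested half-spaces $E,E'$, in total variation norm:

$$\big\|\mu|_E-\mu'|_{E'}\big\|\le2\|\mu-\mu'\|+|\mu(E)-\mu'(E')|. \tag{11}$$

It follows by inserting $\mu'|_E$ and noting that $\|\mu'|_E-\mu'|_{E'}\|=|\mu'(E)-\mu'(E')|$.

**Step 1: the Brunn–Minkowski deficit.** For visible $v$, define

$$\Delta_v=\Big|\frac{P_v+Q_v}2\Big|-\sqrt{|P_v||Q_v|}+\big(\sqrt{|P_v|}-\sqrt{|Q_v|}\big)^2\ge0,\qquad\sigma_v=(\Delta_v/m_v)^{1/2}.$$

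Note that $\Delta_\emptyset=0$. For regular $v$, put $p_v=|P_{v0}|/|P_v|$ and $p'_v=|Q_{v0}|/|Q_v|$. Both are bounded away from $0$ and $1$.

The sets $(P_{vi}+Q_{vi})/2$, for $i=0,1$, lie in $(P_v+Q_v)/2$ on opposite sides of a hyperplane. Also $1-\sqrt{p_vp'_v}-\sqrt{(1-p_v)(1-p'_v)}\lesssim(p_v-p'_v)^2$. Hence

$$\Delta_{v0}+\Delta_{v1}\le\Delta_v+Cm_v(p_v-p'_v)^2. \tag{12}$$

The coefficient of $\Delta_v$ is exactly $1$, which is why errors are not amplified.

By (10) and $\big||P_v|-|Q_v|\big|\lesssim\sigma_vm_v$, there is a vector $z_v$ with

$$|P_v\triangle(Q_v-z_v)|\lesssim\sigma_vm_v. \tag{13}$$

Fix a small constant $\sigma_0$. Call a node **active** if it and all its ancestors are regular and satisfy $\sigma\le\sigma_0$. For an active node, $P_v$ and $Q_v-z_v$ share at least half the volume of each, so $\operatorname{diam}P_v\lesssim\ell_v$. Let $\mathcal T$ consist of the root and the children of active nodes.

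**Step 2: one cut.** Define

$$b_v=\operatorname{bar}(\nu_v)-\operatorname{bar}(\rho|_{P_v}),\qquad r_v=\frac{|P_v\triangle Q_v|}{m_v},$$

where $\operatorname{bar}$ denotes the barycenter. For active $v$, put

$$\bar\alpha_v=\alpha_v+\alpha_{v0}+\alpha_{v1},\qquad y_v=\bar\alpha_v+\ell_v^\beta r_v .$$

We claim that, for active $v$, $i\in\{0,1\}$ and $v'\in\{v,v0,v1\}$,

$$r_{vi}\lesssim r_v+\bar\alpha_v,\qquad|p_v-p'_v|\lesssim y_v,\qquad|b_{v'}-z_v|\lesssim\ell_v(\sigma_v+y_v). \tag{14}$$

The first bound is (11) applied to $\rho|_{P_v}$ and $\rho|_{Q_v}$.

For a convex body $K\subset\Omega$, let $\epsilon_K$ be the difference between $\rho|_K/\rho(K)$ and the uniform law on $K$. It has total mass zero and density $\mathbf 1_K(f-\bar f_K)/\rho(K)$, where $\bar f_K$ is the mean of $f$ on $K$. For $P=P_{v'}$ and $Q=Q_{v'}$, these densities are $O(\ell_v^\beta/m_v)$, and

$$\|\epsilon_P-\epsilon_Q\|\lesssim\ell_v^\beta r_{v'},\qquad\Big|\int x\,d(\epsilon_P-\epsilon_Q)\Big|\lesssim\ell_v^{1+\beta}r_{v'}. \tag{15}$$

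Indeed, if $P$ and $Q$ are disjoint, then $r_{v'}\gtrsim1$ and each measure can be bounded separately. If they meet, then $P\cup Q$ has diameter $O(\ell_v)$. In that case $|\bar f_P-\bar f_Q|\lesssim\ell_v^\beta r_{v'}$ and $|\rho(P)-\rho(Q)|\lesssim m_vr_{v'}$, which give (15).

Now

$$p_v=u_v-\epsilon_{P_v}(P_{v0}),\qquad p'_v=\frac{\rho(Q_{v0})}{\rho(Q_v)}-\epsilon_{Q_v}(Q_{v0}),$$

and $\rho(Q_{v0})/\rho(Q_v)=u_v+O(\bar\alpha_v)$. By (15) and the bound on $r_{v0}$, this proves the second inequality in (14).

By (13) and (11) for Lebesgue measure, $|P_{v'}\triangle(Q_{v'}-z_v)|\lesssim m_v(\sigma_v+y_v)$. Hence

$$c(Q_{v'})-c(P_{v'})=z_v+O(\ell_v(\sigma_v+y_v)).$$

By the definition of $\alpha_{v'}$ and (15), $b_{v'}$ differs from the left side by $O(\ell_vy_v)$. This completes the proof of (14).

**Step 3: summing over the tree.** Define

$$Z=W^2+\sum_{v\text{ visible}}m_v\ell_v^2\alpha_v^2+\sum_{v\text{ active}}m_vL_v^2y_v^2 .$$

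Since $\alpha_v,y_v\lesssim1$, Lemma C.3(b) shows that $Z<\infty$ almost surely. For active $v$, we have $L_v^2\ge\ell_v^2+\max_iL_{vi}^2$. So (12) and (14) give

$$\ell_v^2\Delta_v+\sum_iL_{vi}^2\Delta_{vi}\le L_v^2\Delta_v+Cm_vL_v^2y_v^2 .$$

Telescoping from $\Delta_\emptyset=0$ yields

$$\sum_{v\in\mathcal T}m_v\ell_v^2\sigma_v^2\lesssim Z. \tag{16}$$

Let $\mathcal T_k$ be the set of leaves of $\mathcal T$ truncated at depth $k$. The vectors $b_v$ form a martingale under $\mathsf m$, and $|b_\emptyset|\le W$. Orthogonality of the increments, together with (14) and (16), gives

$$\sum_{v\in\mathcal T_k}m_v|b_v|^2\lesssim Z. \tag{17}$$

On the cylinder of $v\in\mathcal T_k$, we have $|T_\nu-T_\rho-b_v|\le\ell_v+\operatorname{diam}P_v\lesssim\ell_v$. A node of $\mathcal T$ that is not active has $\alpha_v=1$ or $\sigma_v>\sigma_0$. For such nodes, the sum of $m_v\ell_v^2$ is $O(Z)$ by (16). For active nodes of depth $k$, this sum tends to zero as $k\to\infty$, by Lemma C.3(b). Therefore

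$$\mathrm{RRM}_\omega(\rho,\nu)^2\lesssim Z. \tag{18}$$

**Step 4: absorbing the variation of the density.** Let $v^-$ be the parent of $v$, with $\emptyset^-=\emptyset$. Put

$$\mathcal E=\sum_{v\text{ visible}}m_vL_{v^-}^2\alpha_v^2,\qquad\Gamma_k=\sum_{v\text{ active},\,|v|=k}m_vL_v^2\ell_v^{2\beta}r_v^2 .$$

Then $Z\lesssim W^2+\mathcal E+\sum_k\Gamma_k$. We bound $\Gamma_k$ in two ways.

First, translating $Q_v$ by $z_v$ changes it by volume at most $|z_v|\operatorname{Per}(Q_v)$. So (13) and (14) give

$$w_vr_v\lesssim w_v\sigma_v+|z_v|\lesssim|b_v|+\ell_v(\sigma_v+y_v).$$

By (16) and (17), $\Gamma_k\lesssim\zeta_k^2Z$.

Second, a visible node of depth at most $k$ has $m_v\ge3^{-k}$, and hence $\alpha_v^2\le C^{k+1}\mathcal E$. Iterate the first bound in (14), starting from $r_\emptyset=0$, and use $L_v\le L_\emptyset$. This gives $\Gamma_k\le C^{k+1}L_\emptyset^2\mathcal E$.

Take $k_0$ from Lemma C.3(c), with $\varepsilon_1$ a sufficiently small constant. Use the first bound for $k\ge k_0$ and the second for $k<k_0$. The terms with $k\ge k_0$ are absorbed into the left side, and

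$$Z\lesssim W^2+C^{k_0}L_\emptyset^2\,\mathcal E .$$

Finally, set $\Xi_v=C^{k_0}L_\emptyset^2L_{v^-}^2/\ell_v^2$. Since $\ell_{v^-}\asymp\ell_v$, Lemma C.3 shows that these weights satisfy the hypothesis of Proposition D.1. Hence $\mathbb EZ\lesssim W^2$, and (18) proves the theorem. ∎

### F. Remaining proofs

**Proof of Corollaries 3.5 and 4.1.** Apply Theorem 3.4 to each realization, and use the triangle inequalities for $\mathcal R$ and $W_2$. For example,

$$\mathcal R(\mu,\nu)\le\mathcal R(\mu,\rho)+\mathcal R(\rho,\nu)\lesssim2W_2(\mu,\rho)+W_2(\mu,\nu).\qquad∎$$

**Proof of Proposition 4.2.** Put $a=n^{-1/d}$ and $y_i=x_i+sa\,\xi_i$, where the $x_i$ are the grid points and the $\xi_i$ are independent and uniform in the unit ball. Then $W_2\le sa$. By induction, the tree has at least $n/3$ nodes with exactly two points, and these nodes are disjoint.

Consider such a node, containing $x_i,x_j$. If its target points are not $y_i,y_j$, its total squared length is $\gtrsim a^2$. Otherwise the two partners are exchanged with probability $\phi/\pi$, where $\phi$ is the angle between $x_i-x_j$ and $y_i-y_j$. An exchange costs $\gtrsim|x_i-x_j|^2$. In both cases the conditional expected cost is $\gtrsim\min(a^2,\phi|x_i-x_j|^2)$.

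The indices $i,j$ depend only on $\omega$ and the grid. Hence $\phi\gtrsim sa/|x_i-x_j|$ with probability bounded below. Each node therefore has expected cost $\gtrsim sa^2$. Some choice of the $\xi_i$ gives $\mathcal R^2\gtrsim sa^2$. ∎

**Proof of Corollary 4.3.** Divide the cube into $n$ boxes of volume $1/n$ by recursively cutting the longest side of a box of volume $N/n$ in the ratio $\lfloor N/2\rfloor:\lceil N/2\rceil$. The side ratios stay at most $3$, so the boxes have diameter $O(n^{-1/d})$.

Match their centers to $\nu$ by Algorithm 1, and send each box to the partner of its center. By Corollary 4.1, the expected cost is $\lesssim W_2^2(\rho,\nu)+n^{-2/d}$. Finally $W_2(\rho,\nu)\gtrsim n^{-1/d}$, since $n$ balls of radius $c\,n^{-1/d}$ cover at most half the cube for small $c$. ∎

**Proof of Proposition 4.4.** In the strip $|x_1-\frac12|<a$, compress the part with $x_2>\frac12$ linearly onto the left half of the strip. Compress the part with $x_2<\frac12$ onto the right half. Mass $2a$ moves by at most $a$, so $W_2^2\le2a^3$.

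The first cut remains at $x_1=\frac12$. On its two sides, the second coordinate of the barycenter changes by $a/2$ and $-a/2$. Jensen's inequality gives $\mathrm{RRM}\ge a/2$. ∎
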